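# The Price of Keeping the Hessian in Physics-Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For nonlinear Partial Differential Equations (PDEs), the Hessian of the residuals of a Physics-Informed Neural Network (PINN) survives the infinite-width limit. Newton's method keeps this term, while Gauss–Newton drops it. We determine what a wide PINN learns when the term is kept and the damping is small. For a class of equations that includes Burgers, Allen–Cahn and Navier–Stokes, Newton's method converges from random initialization to zero training loss, with no spectral bias. However, the values of the network at the interior collocation points stay frozen. For scalar equations, the Neural Tangent Kernel (NTK) stays constant as well. For powers of the ReLU, the trained network converges in $L^2$ to *its own random initialization* as the collocation points become dense. On the steady Burgers equation, we prove that Gauss–Newton, with the same network, points and damping, converges to the true solution. The two methods have asymptotically the same training curve.

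## 1 Introduction

PINNs [2] approximate the solution of a PDE by minimizing its residual at collocation points, and second-order optimizers are increasingly used for this task. Bonfanti, Bruno and Cipriani [1] gave a theoretical reason for doing so. They showed that for nonlinear PDEs the NTK is random and changes under gradient flow, and that the Hessian of the residuals does not vanish with the width. They concluded in favor of second-order methods in general. Their convergence theorem, however, concerns Gauss–Newton, which discards exactly the term they prove to be non-negligible. This raises a question: *what does a wide PINN learn if that term is kept?*

**Related works.** The NTK [3] was developed for linear PINNs in [4], and its constancy was traced to a vanishing Hessian in [5]. The closest convergence result is due to Riedl, Sirignano and Spiliopoulos [6]. For *linear* PDEs and a continuous loss, they prove that regularized Newton and Gauss–Newton have the same infinite-width limit, and that this limit converges to the solution. Convergence of the training loss is proved in [7] for natural gradient descent, and in [8] for damped Newton steps that follow a gradient descent phase. Gradient descent for semilinear equations is treated in [9]. For kernel collocation, [10] bounds the error of minimum-norm solutions of the nonlinear collocation equations.

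Experiments favor Gauss–Newton over Newton on nonlinear PDEs [11, 12]. The analysis in [12] attributes the gap to the curvature of the network, which distorts the decay of the residual. The two matrices are also compared in [13]. Our mechanism comes from the curvature of the *equation*, and it leaves the decay of the residual intact. We know of no earlier result identifying the function that Newton's method selects for a nonlinear PINN.

**Our contributions.** We work with more parameters than collocation points and with small damping, the regime in which [1] shows that spectral bias disappears.

- We prove global convergence of the loss under the full-Hessian Newton method, at finite width and with no rank assumption along the trajectory. The quantities that enter the nonlinearity of a scalar equation, and the velocity in Navier–Stokes, remain frozen at the interior points (Theorem 3.1).
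- For powers of the ReLU and points of spacing $h$, the network remains within $O(h^{1/2})$ of its initialization in $L^2$, in every dimension (Theorem 4.2).
- For steady Burgers, removing the Hessian term gives convergence to the solution at an explicit rate (Theorem 4.3). Hence exact fitting of the data is not what causes the failure.

Section 2 introduces the setting, and Section 3 describes the Newton dynamics. Section 4 studies dense collocation points. Complete proofs are in the appendices.

## 2 Physics-Informed Neural Networks

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain in space or space-time. We consider $\mathcal Ru=f$ in $\Omega$, with $u=g$ on all or part of $\partial\Omega$.

**Assumption 2.1 (on $\mathcal R$).** One of the following holds.

- **(S)** The equation is scalar and $\mathcal Ru=\mathcal Lu+Q(\Psi u)$. Here $\mathcal L,\Psi_1,\dots,\Psi_q$ are linearly independent linear differential operators with constant coefficients and order at most $k$. The function $Q:\mathbb R^q\to\mathbb R$ is smooth, and $\det\nabla^2Q\ne0$ almost everywhere.
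- **(NS)** The unknown is $u=(U,P)$, and the equation is the Navier–Stokes system in at least two space dimensions,
$$\mathcal Lu+(\nabla U)U=f,\qquad \operatorname{tr}\nabla U=0,\qquad \mathcal Lu:=\partial_\tau U-\nu\Delta U+\nabla P.$$
Boundary data are imposed on $U$. We set $\Psi u=U$ and $k=2$.

For example, Burgers' equation satisfies (S) with $\mathcal L=\partial_\tau-\nu\partial_x^2$, $\Psi u=(u,\partial_xu)$ and $Q(z)=z_1z_2$. The Korteweg–de Vries and Allen–Cahn equations also satisfy (S), as does $-\Delta u+u^3=f$.

We use the network of [1],
$$u_\theta(x)=\frac1{\sqrt m}W^1\sigma(W^0x+b^0)+b^1 .$$

**Assumption 2.2 (on the network).** All parameters are trained, starting from $\theta(0)\sim\mathcal N(0,I)$. The activation $\sigma\in C^{k+2}$ is not a polynomial. Its derivatives up to order $k+2$ grow at most polynomially, and $\sigma^{(k+2)}$ is locally Lipschitz.

In particular, $\sigma=\tanh$ is allowed. Fix distinct collocation points, of which $N_r\geq1$ lie in $\Omega$ and $N_b$ on $\partial\Omega$. The index $i$ always refers to an interior point. Let the vector $\zeta[u]$ collect
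$$y_i=\mathcal Lu(x_i),\qquad z_i=\Psi u(x_i),\qquad G_i=\nabla U(x_i)\ \text{ (case (NS) only)},$$
and the constrained values of $u$ at the boundary points.

The residual vector is $r=F(\zeta[u_\theta])$. Its entries are the boundary mismatches together with
$$r_i=y_i+Q(z_i)-f(x_i)\quad\text{in case (S)},$$
$$r_i=y_i+G_iz_i-f(x_i)\ \text{ and }\ \operatorname{tr}G_i\quad\text{in case (NS)}.$$
The loss is $L(\theta)=\frac12|r|^2$. Positive weights such as $1/N_r$ and $1/N_b$ would rescale the rows of $F$ and change only constants.

## 3 Newton's Method for PINNs

Write $J_\Phi=\partial_\theta\zeta$, $\Lambda=\partial_\zeta F$ and $J=\Lambda J_\Phi$. As observed in [1], the NTK factorizes as
$$K=JJ^T=\Lambda K_\Phi\Lambda^T,\qquad K_\Phi=J_\Phi J_\Phi^T .$$
By the chain rule, $\nabla^2L=J^TJ+H$, where
$$H=J_\Phi^TSJ_\Phi+E,\qquad S=\sum_lF_l\,\nabla^2F_l,\qquad E=\sum_c(\Lambda^Tr)_c\,\nabla_\theta^2\zeta_c. \tag{1}$$
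The sums run over scalar components. The term $E$ comes from the network and vanishes as $m\to\infty$. The term $S$ comes from the PDE and persists.

We study the flow
$$\partial_t\theta=v(\theta):=-\big(J^TJ+\alpha H+\lambda I\big)^{-1}\nabla L,\qquad \lambda=\mu|r|. \tag{2}$$
The choice $\alpha=1$ is Newton's method, and $\alpha=0$ is Gauss–Newton with Levenberg–Marquardt damping. Damping proportional to the residual is a standard rule [14]. We take $\mu$ small but at least $m^{-1/5}$, so that the damping dominates $E$ and the effect of $S$ is isolated.

### 3.1 The effect of the Hessian

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and fix $\alpha\neq0$ and $\delta\in(0,1)$. There are $C,\mu_0,m_0>0$ such that, for $m\ge m_0$, the following holds with probability at least $1-\delta$ for every $\mu\in[m^{-1/5},\mu_0]$.*

*(i) The flow (2) exists for all $t\geq0$, the parameters converge, and*
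$$|r(t)-e^{-t}r(0)|\le C\mu e^{-t}.$$

*(ii) The values of $\Psi u$ at the interior points are frozen:*
$$\sup_{t\ge0}\ \max_i\ \big|\Psi u_{\theta(t)}(x_i)-\Psi u_{\theta(0)}(x_i)\big|\le C\mu .$$

*(iii) In case (S), for all $t\geq0$,*
$$\|K(t)-K(0)\|\le C\mu,\qquad \big|\theta(t)-\theta(0)-(1-e^{-t})J_\Phi(0)^\dagger\xi^0\big|\le C\mu .$$
*Here $\xi^0$ has $y_i$-entries $-r_i(0)$, zero $z_i$-entries, and boundary entries $g-u_{\theta(0)}$.*

*(iv) For fixed $\eta\in(0,1)$, the same statements hold for the iteration $\theta_{n+1}=\theta_n+\eta v(\theta_n)$, with $(1-\eta)^n$ in place of $e^{-t}$ and constants depending on $\eta$. A single step with $\eta=1$ gives $|r|\le C\mu$ and the bound in (ii).*

*Proof.* The proof is in Appendix B. The idea is visible at one collocation point. For $r=y+Q(z)-f$, the gradient of $\frac12r^2$ in $(y,z)$ is $(r,\ r\nabla Q(z))$. Along an undamped Newton flow, the gradient is multiplied by $e^{-t}$. The first component gives $r(t)=e^{-t}r(0)$. The second then says that $\nabla Q(z)$ is constant, and hence so is $z$. (The same effect makes the first Newton step on Rosenbrock's function nearly vertical away from the valley.) In a wide network, the entries of $\zeta$ can be moved independently. Since Newton's method is affine invariant, it ignores the kernel that couples them. ∎

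For Burgers' equation, Newton's method therefore cancels the residual by changing $\partial_\tau u-\nu\partial_x^2u$ at each interior point. It leaves $u$ and $\partial_xu$ at their random initial values. By (iii), the trained parameters are affine in the data $(f,g)$ up to $O(\mu)$, although the PDE is nonlinear.

**Remark 3.2.** Part (iii) is consistent with the non-constancy result in [1], which concerns gradient flow and assumes that training approaches the solution.

**Remark 3.3.** Negative curvature is not the cause. In case (S), the proof uses only that the blocks $r_i\nabla^2Q(z_i)$ of $S$ are symmetric, with singular values comparable to $|r|$. Replacing them by their matrix absolute values makes the Newton matrix positive definite, and the theorem still holds.

### 3.2 The remaining quadratic equations

The Hessian result of [1] concerns residuals that are second-order polynomials in the derivatives of $u$. Write the quadratic part of such a scalar polynomial as a nondegenerate form in variables $\Psi u$. If the linear part is not a combination of these variables, then (S) holds. Otherwise, completing the square and absorbing a constant in $f$ gives
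$$Q(\Psi u-z_*)=f,\qquad Q\text{ a nondegenerate quadratic form}. \tag{3}$$
An example is the test equation $u\,\partial_xu=f$ of [1]. In this case $\zeta$ has no $y$-entries.

**Proposition 3.4.** *Consider (3) under Assumption 2.2, with $\alpha=1$ and all $f(x_i)\ne0$. Let $\chi_i=Q(z_i(0)-z_*)/f(x_i)$, and let $\gamma_i(t)$ be the continuous solution of*
$$\chi_i\gamma_i^3-\gamma_i=e^{-t}(\chi_i-1),\qquad\gamma_i(0)=1.$$
*Fix $T>0$. With the quantifiers of Theorem 3.1 and constants depending on $T$, the flow exists on $[0,T]$ and satisfies*
$$\big|z_i(t)-z_*-\gamma_i(t)(z_i(0)-z_*)\big|\le C\mu .$$
*As $t\to\infty$, $\gamma_i(t)\to\chi_i^{-1/2}$ if $\chi_i>1/3$, and $\gamma_i(t)\to0$ if $\chi_i<1/3$.*

*Proof.* See Appendix C. ∎

Here each initial value is rescaled by a factor that depends only on data at that point. Again, the boundary conditions have no influence on the interior values, up to $O(\mu)$.

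## 4 Convergence results

Theorem 3.1 already prevents uniform convergence to the solution when $u$ enters the nonlinearity. To describe the network *between* the points, we choose activations whose NTK generates a Sobolev space.

**Assumption 4.1.** The activation is $\sigma=\max(0,\cdot)^p$ with an integer $p\ge k+d+2$, and $f,g$ are bounded. The damping satisfies $m^{-1/5}\le\mu=\mu_m\to0$.

Fix $c_0>0$. We say that the collocation points have *spacing $h$* if any two are at least $c_0h$ apart and every point of $\Omega$ is within distance $h$ of an interior one.

**Theorem 4.2.** *Let Assumptions 2.1, 2.2 and 4.1 hold, and let $\alpha\ne0$. In case (S), suppose that $u$ is a component of $\Psi u$. For every $\delta\in(0,1)$ there are $C,h_0>0$ with the following property. For any points of spacing $h\le h_0$ and all sufficiently large $m$, with probability at least $1-\delta$, the loss tends to zero and*
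$$\sup_{t\ge0}\ \|u_{\theta(t)}-u_{\theta(0)}\|_{L^2(\Omega)}\le Ch^{1/2}.$$
*In case (NS), this bound holds for the velocity.*

*Proof.* See Appendix E. We compare the Newton direction with a sum of bumps of width $h$, which bounds a Sobolev norm of the total displacement. Since the displacement almost vanishes at the interior points, it is small in $L^2$. ∎

The threshold for $m$ depends on the points, but $C$ does not. Thus, as $h\to0$, the output of Newton's method approaches a random function that is independent of the PDE.

### 4.1 The Gauss–Newton method

To isolate the role of the Hessian, we consider the steady viscous Burgers equation
$$-\nu u''+uu'=f\ \text{ on }(0,1),\qquad u(0)=g_0,\quad u(1)=g_1, \tag{4}$$
with both endpoints among the collocation points. Theorem 4.2 applies to it for $p\ge5$.

**Theorem 4.3.** *Let Assumptions 2.2 and 4.1 hold, let $\nu>0$ and $f\in H^{p-2}(0,1)$, and let $\alpha=0$. Then (4) has a unique solution $u_*\in H^p(0,1)$. With the quantifiers of Theorem 4.2, the flow exists for all time, the parameters converge, and*
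$$\|u_{\theta(\infty)}-u_*\|_{H^2(0,1)}\le Ch^{p-2}.$$
*Moreover, $|r(t)-e^{-t}r(0)|\le C'\mu e^{-t}$, where $C'$ may depend on the points.*

*Proof.* See Appendix F. ∎

The data need not be small, and the initialization need not be close to $u_*$. Table 1 compares the two methods.

| | Gauss–Newton ($\alpha=0$) | Newton (any fixed $\alpha\neq0$) |
|---|---|---|
| Training residual | $\approx e^{-t}r(0)$ | $\approx e^{-t}r(0)$ |
| Final interior values | Close to the solution | Frozen (Theorem 3.1) |
| Trained network as $h\to0$ | Solution (Theorem 4.3) | Initialization (Theorem 4.2) |

*Table 1: The two methods on (4), with the same network, points and damping.*

### 4.2 Limitations

Our results concern one hidden layer and fixed collocation points, with the width tending to infinity before $h\to0$. The threshold $\mu_0$ depends on the smallest eigenvalue of the limit of $K_\Phi$ and can be very small. We do not determine the largest damping at which freezing persists. In particular, we make no claim about fixed damping with $h\to0$, resampled points or quasi-Newton methods, and the experiments in [11, 12] lie outside our hypotheses. The positive result for Gauss–Newton is proved only for (4).

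## 5 Conclusion

The Hessian term identified in [1] decides which function a wide PINN learns. When it is kept and the damping is small, the problem decouples across collocation points, and the loss reaches zero without the PDE being solved. On Burgers' equation, dropping the term restores convergence to the solution and leaves the training curve asymptotically unchanged. Fast and spectrally unbiased decay of the loss is therefore not enough to justify a second-order method for nonlinear PINNs.

## References

[1] A. Bonfanti, G. Bruno, C. Cipriani. The challenges of the nonlinear regime for physics-informed neural networks. NeurIPS, 2024.

[2] M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.

[3] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.

[4] S. Wang, X. Yu, P. Perdikaris. When and why PINNs fail to train: a neural tangent kernel perspective. *J. Comput. Phys.* 449, 2022.

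[5] C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.

[6] K. Riedl, J. Sirignano, K. Spiliopoulos. Global convergence of second-order methods for physics-informed neural networks in the overparameterized limit. arXiv:2611.34452.

[7] X. Xu et al. Convergence analysis of natural gradient descent for over-parameterized physics-informed neural networks. arXiv:2408.00573.

[8] P. Rathore, W. Lei, Z. Frangella, L. Lu, M. Udell. Challenges in training PINNs: a loss landscape perspective. ICML, 2024.

[9] J. Sirignano, K. Spiliopoulos, S. Cohen. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726.

[10] P. Batlle, Y. Chen, B. Hosseini, H. Owhadi, A. M. Stuart. Error analysis of kernel/GP methods for nonlinear and parametric PDEs. arXiv:2305.04962.

[11] A. Jnini, F. Vella, M. Zeinhofer. Gauss-Newton natural gradient descent for physics-informed computational fluid dynamics. arXiv:2402.10680.

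[12] M. Best McKay, N. P. Lawrence, B. Wetton, R. B. Gopaluni. Error whitening: why Gauss-Newton outperforms Newton. arXiv:2605.11316.

[13] P. Chen. Hessian matrix vs. Gauss–Newton Hessian matrix. *SIAM J. Numer. Anal.* 49, 2011.

[14] J. Fan, Y. Yuan. On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption. *Computing* 74, 2005.

[15] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.

[16] X. Liu, T. Mao, J. Xu. Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351.

[17] F. J. Narcowich, J. D. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74, 2005.

# Supplemental Material

- Appendix A: Standard estimates for wide networks
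- Appendix B: Proof of Theorem 3.1
- Appendix C: Proof of Proposition 3.4
- Appendix D: The function space of the NTK
- Appendix E: Proof of Theorem 4.2
- Appendix F: Proof of Theorem 4.3

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\dagger$ for the pseudoinverse. The closed ball of radius $\rho$ around $\theta(0)$ is $B_\rho$. For a vector $\xi$ of the same shape as $\zeta$, the vector $\xi_z$ collects its $z_i$-entries.

## A Standard estimates for wide networks

The following lemma uses the arguments of [1, 4, 5].

**Lemma A.1.** *As $m\to\infty$, $\zeta(0)$ converges in law to a nondegenerate Gaussian vector, and $K_\Phi(0)$ converges in probability to a deterministic matrix $\bar K\succ0$. For every fixed $\rho$, with probability tending to one,*
$$\tfrac12\bar K\preceq K_\Phi\preceq2\bar K,\qquad \|\nabla_\theta^2\partial_x^\beta u_\theta(x)\|\le m^{-2/5} \tag{5}$$
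*for all $\theta\in B_\rho$, $x\in\bar\Omega$, $|\beta|\le k$ and each output component.*

*Proof.* The limits follow from the central limit theorem and the law of large numbers. For $c\ne0$, the functional $\mathcal T=c\cdot\zeta[\,\cdot\,]$ is nonzero on $C^k$, because the points are distinct and the operators are linearly independent. Both $c^T\bar Kc$ and the limiting variance of $c\cdot\zeta(0)$ are at least
$$\sum_o\mathbb E_{(w,b)\sim\mathcal N(0,I)}\big|\mathcal T\big(\sigma(w\cdot x+b)e_o\big)\big|^2,$$
where $e_o$ runs over the output coordinates. If this sum vanished, then by continuity $\mathcal T$ would annihilate every function $\sigma(w\cdot x+b)e_o$. For nonpolynomial $\sigma\in C^k$, these functions span a dense subspace of $C^k$ on compact sets [15, Theorem 4.1]. This is a contradiction.

The Hessian in (5) is block diagonal, with one block per neuron. Each block is $m^{-1/2}$ times a polynomially bounded function of that neuron's parameters. With probability tending to one, all coordinates of all $\theta\in B_\rho$ are bounded by $\log m+\rho$. This gives the second bound. It implies $\|J_\Phi(\theta)-J_\Phi(0)\|\le C\rho m^{-2/5}$, which gives the first. ∎

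We set $\kappa=\lambda_{\min}(\bar K)/2$. Under (5), $J_\Phi J_\Phi^\dagger=I$ and $\|J_\Phi^\dagger\|\le\kappa^{-1/2}$.

## B Proof of Theorem 3.1

For $M\geq1$, we call $\zeta$ *$M$-regular* if $0<|r|\le M$ and, for all $i$,
$$|z_i|\le M,\qquad |r_i|\ge|r|/M,\qquad\|\nabla^2Q(z_i)^{-1}\|\le M\ \text{ (case (S) only)}.$$
Put $\hat S=S/|r|$. The first lemma says that $\Lambda\xi$ and $\hat S\xi$ can be prescribed independently.

**Lemma B.1.** *There is a constant $\Gamma$, depending only on $M$ and the PDE, with the following property. At every $M$-regular $\zeta$ there is a linear map $(a,b)\mapsto\xi(a,b)$, defined for all $a$ and all $b\in\operatorname{ran}\hat S$, such that*
$$\Lambda\xi(a,b)=a,\qquad\hat S\xi(a,b)=b,\qquad|\xi(a,b)|\le\Gamma|a|+\Gamma(1+|\zeta|)|b| .$$
*Moreover, $|\xi_z|\le\Gamma|\hat S\xi|$ for every vector $\xi$. The map acts separately at each collocation point, and the bounds hold point by point.*

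*Proof.* Both $\Lambda$ and $\hat S$ are block diagonal over the points. At a boundary point, $\Lambda=I$ and $\hat S=0$, so we take $\xi=a$. At an interior point we drop the index and put $\omega=r_i/|r|$, so that $1/M\le|\omega|\le1$.

In case (S), the only nonzero part of $\hat S\xi$ is its $z$-entry $\omega\nabla^2Q(z)\xi_z$. We take
$$\xi_z=\omega^{-1}\nabla^2Q(z)^{-1}b,\qquad\xi_y=a-\nabla Q(z)\cdot\xi_z .$$

In case (NS), $\hat S$ is the Hessian of $(y,z,G)\mapsto\omega^TGz$ with $\omega$ held fixed. Hence
$$\hat S\xi=(0,\ \xi_G^T\omega,\ \omega\xi_z^T).$$
Write $b=(0,b_1,\omega b_2^T)$ and $a=(a_1,a_2)$, where $a_2$ corresponds to the divergence. Let $\Pi$ be the orthogonal projection onto $\omega^\perp$. Its trace is at least one, because there are at least two space dimensions. We take
$$\xi_z=b_2,\qquad \xi_G=\frac{\omega b_1^T}{|\omega|^2}+\Big(a_2-\frac{\omega\cdot b_1}{|\omega|^2}\Big)\frac{\Pi}{\operatorname{tr}\Pi},\qquad\xi_y=a_1-\xi_Gz-G\xi_z .$$
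In both cases, the identities and bounds follow from these formulas. ∎

**Lemma B.2.** *Fix $M$, $M'$ and $\alpha\neq0$. There are $C,\mu_0>0$ with the following property. Suppose that (5) holds at $\theta$, that $\zeta$ is $M$-regular with $|\zeta|\le M'$, and that $m^{-1/5}\le\mu\le\mu_0$. Then the matrix in (2) is invertible, and*
$$|v|\le4|J_\Phi^\dagger\xi(-r,0)|\le4\Gamma\kappa^{-1/2}|r|, \tag{6}$$
$$|Jv+r|\le C\mu|r|^2,\qquad|(J_\Phi v)_z|\le C\mu|r|. \tag{7}$$
*In case (S), we also have $|v-J_\Phi^\dagger\xi(-r,0)|\le C\mu|r|$.*

*Proof.* By (1) and (5), $\|E\|\le C|r|m^{-2/5}\le C\mu\lambda$. For small $\mu_0$, the matrix $D=\lambda I+\alpha E$ therefore satisfies $\frac\lambda2I\preceq D\preceq\frac{3\lambda}2I$.

Let $v$ be any solution of $(J^TJ+\alpha H+\lambda I)v=J^Ta$, and put
$$e=Jv-a,\qquad b=\hat SJ_\Phi v,\qquad e'=\Lambda^Te+\alpha|r|b .$$
The equation reads
$$J_\Phi^Te'=-Dv, \tag{8}$$
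and so $|e'|\le C\lambda|v|$.

We first bound the two terms of $e'$ separately. The vector $\xi(e,0)$ lies in $\ker\hat S$, so it is orthogonal to $b$. Thus $|e|^2=e'\cdot\xi(e,0)\le\Gamma|e'||e|$. It follows that $|e|\le C\lambda|v|$, and then $|r||b|\le C\lambda|v|$. Since $\lambda=\mu|r|$,
$$|e|\le C\mu|r||v|,\qquad|b|\le C\mu|v| . \tag{9}$$

Next we bound $v$. Let $w=J_\Phi^\dagger\xi(a+e,b)$. Then $J_\Phi(v-w)$ lies in $\ker\Lambda\cap\ker\hat S$, so it is orthogonal to $e'$. Testing (8) with $v-w$ gives
$$\tfrac\lambda2|v|^2\le v^TDv=w^TDv\le\tfrac{3\lambda}2|v||w| .$$
By Lemma B.1 and (9),
$$|v|\le3|w|\le3|J_\Phi^\dagger\xi(a,0)|+C\mu|v| .$$
For small $\mu_0$, this yields $|v|\le4|J_\Phi^\dagger\xi(a,0)|$.

Taking $a=0$ shows that the matrix is injective, hence invertible. Taking $a=-r$ gives (6). Then (7) follows from (9) and the last bound of Lemma B.1.

In case (S), (7) and the form of $\Lambda$ give $J_\Phi v=\xi(-r,0)+O(\mu|r|)$. Projecting (8) onto $\ker J_\Phi$ shows that the component of $v$ in this kernel has norm at most $|\alpha|\|E\||v|/\lambda\le C\mu|r|$. These two facts give the last claim. ∎

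*Proof of Theorem 3.1.* As $M\to\infty$, the interiors of the sets $\{\zeta:\ \zeta\text{ is }M\text{-regular},\ |\zeta|\le M\}$ increase to a set of full Lebesgue measure. By Lemma A.1, we can choose $M$ so that $\zeta(0)$ lies in this set with probability at least $1-\delta/2$ for large $m$.

Let $\Gamma$ be the constant of Lemma B.1 for $3M$, and set $\rho=6\Gamma M\kappa^{-1/2}+1$. We work on the event where (5) also holds on $B_\rho$. On this ball,
$$|\zeta|\le M':=M+\|2\bar K\|^{1/2}\rho .$$
Choose $\epsilon\in(0,1]$ so that, in case (S), $\|\nabla^2Q^{-1}\|\le3M$ within distance $\epsilon$ of each $z_i(0)$. By uniform continuity, $\epsilon$ depends only on $M$ and $Q$.

Consider the conditions
$$|\theta(t)-\theta(0)|\le\rho,\qquad\max_i|z_i(t)-z_i(0)|\le\epsilon,\qquad|e^tr(t)-r(0)|\le\frac{|r(0)|}{2M}. \tag{10}$$
They imply $|r(t)|\le\frac32e^{-t}|r(0)|$ and $|r_i(t)|\ge e^{-t}|r(0)|/(2M)$. Hence $\zeta(t)$ is $3M$-regular, and Lemma B.2 applies. In particular, $v$ is locally Lipschitz near $\theta(t)$.

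Since $\partial_t(e^tr)=e^t(Jv+r)$, integrating (6) and (7) gives
$$\int_0^t|v|\le\rho-1,\qquad\max_i|z_i(t)-z_i(0)|\le C\mu,\qquad|e^tr(t)-r(0)|\le C\mu|r(0)|^2 . \tag{11}$$
For small $\mu_0$, these bounds are strictly stronger than (10). By continuation, the flow exists and satisfies (11) for all time. Its path has finite length, so it converges. This proves (i) and (ii).

In case (S), $\Lambda$ depends only on the $z_i$, so it changes by $O(\mu)$. By (5), $J_\Phi$ and $J_\Phi^\dagger$ change by $O(m^{-2/5})$. This proves the bound on $K$. Also, $\xi(-r,0)$ is a fixed linear function of $r$ in this case. Lemma B.2 and (i) therefore give
$$v(\theta(t))=e^{-t}\big(J_\Phi(0)^\dagger\xi^0+O(\mu)\big),$$
and integration proves (iii).

For (iv), we prove (10) by induction, with $(1-\eta)^n$ in place of $e^{-t}$. Summing (6) shows that the next iterate lies in $B_{\rho-1}$. By (5) and (7), the increments satisfy
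$$\Delta\zeta=\eta J_\Phi v+O(\eta^2\mu^2|r|^2),\qquad|\Delta z|\le C\eta\mu|r| .$$
The Taylor remainder of $F$ is $O(|\Delta z||\Delta\zeta|)$ in both (S) and (NS). Hence
$$r(\theta_{n+1})=(1-\eta)\,r(\theta_n)+O\big(\eta\mu|r(\theta_n)|^2\big).$$
Dividing by $(1-\eta)^{n+1}$ and summing geometric series gives the discrete form of (11), which closes the induction. Part (iii) follows by summation. For $\eta=1$ and $n=0$, the last two displays give the one-step claim. ∎

## C Proof of Proposition 3.4

*Proof.* Let $\ell(\zeta)=\frac12|F(\zeta)|^2$ and $A=\nabla^2\ell=\Lambda^T\Lambda+S$. Where $A$ is invertible, the equation $\partial_t\zeta=-A^{-1}\nabla\ell$ is equivalent to $\nabla\ell(\zeta(t))=e^{-t}\nabla\ell(\zeta(0))$. It decouples over the points, and the boundary blocks of $A$ equal $1$.

At an interior point, write $Q(z)=\frac12z^TBz$ and $\psi(\gamma)=\chi\gamma^3-\gamma$. On the ray $z-z_*=\gamma(z(0)-z_*)$, the corresponding blocks satisfy
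$$\nabla\ell=f\,\psi(\gamma)B(z(0)-z_*),\qquad\det A=f^q(\chi\gamma^2-1)^{q-1}\psi'(\gamma)\det B .$$
Suppose that $\chi\notin\{1/3,1\}$. If $\chi<1/3$, then $\psi'<0$ on $[0,1]$, so $\gamma(t)$ decreases to $0$. If $\chi>1/3$, then $\psi'>0$ on an interval containing $1$ and $\chi^{-1/2}$, so $\gamma(t)\to\chi^{-1/2}$. In both cases $A$ is invertible and $r\ne0$ at every finite time, and the stated rescaling solves the decoupled equation.

By Lemma A.1, with probability at least $1-\delta/2$ for large $m$, $\zeta(0)$ lies in a fixed compact set on which all $\chi_i\notin\{1/3,1\}$. The decoupled trajectories from this set, for $t\le T$, have a compact neighborhood on which $A$ is invertible and $r\neq0$.

On this neighborhood, and under (5), equation (8) reads $J_\Phi^T(AJ_\Phi v+\nabla\ell)=-Dv$. Thus
$$|J_\Phi v+A^{-1}\nabla\ell|\le C\mu|v| .$$
Testing with $v-J_\Phi^\dagger J_\Phi v$ gives $|v|\le3\kappa^{-1/2}|J_\Phi v|$, as in Lemma B.2. For small $\mu_0$, the same estimates for the homogeneous system prove invertibility. We obtain $|v|\le C_1$ and $\partial_t\zeta=-A^{-1}\nabla\ell+O(\mu)$. Taking $\rho=C_1T+1$ in Lemma A.1, Grönwall's inequality and continuation complete the proof. ∎

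## D The function space of the NTK

From now on, Assumption 4.1 holds. Constants $C$ do not depend on the collocation points, while constants $C_X$ may. The notation $o(1)$ refers to $m\to\infty$ in probability with the points fixed, and is uniform in $t$.

For each output component, the limiting tangent kernel of $u_\theta$ is
$$1+k_p(x,x')+p^2(1+x\cdot x')\,k_{p-1}(x,x'),\qquad k_j(x,x')=\mathbb E\,(w\cdot x+b)_+^j(w\cdot x'+b)_+^j .$$
Different components are uncoupled. Let $\mathcal H$ be the associated reproducing kernel Hilbert space.

By homogeneity, $k_j$ is a constant multiple of the same kernel with $(w,b)$ uniform on the sphere. By [16, Theorem 2.5], the space of that kernel is $H^{j+(d+1)/2}(\Omega)$, with equivalent norms. The space of a sum of kernels is the sum of their spaces, and multiplication by a coordinate is bounded on Sobolev spaces. Therefore
$$\mathcal H=H^s(\Omega),\qquad s=p+\tfrac{d-1}2,$$
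with equivalent norms.

The matrix $\bar K$ is the Gram matrix of the functionals $\zeta$ on $\mathcal H$. Hence, under (5), every $\phi\in\mathcal H$ satisfies
$$|J_\Phi^\dagger\zeta[\phi]|^2=\zeta[\phi]^TK_\Phi^{-1}\zeta[\phi]\le2\,\zeta[\phi]^T\bar K^{-1}\zeta[\phi]\le2\|\phi\|_{\mathcal H}^2 . \tag{12}$$

By independence and centering of the outer weights, $\mathbb E\|u_{\theta(0)}\|_{H^p}^2$ is finite and does not depend on $m$. So there is $B_0=B_0(\delta)$ such that, with probability at least $1-\delta/3$,
$$\|u_{\theta(0)}\|_{H^p}\le B_0. \tag{13}$$

**Lemma D.1.** *There are random linear maps $V_m$ from parameter space to $\mathcal H$, with $\|V_m\|\le1$, such that for every fixed $\rho$,*
$$\sup_{\theta\in B_\rho}\big\|u_\theta-u_{\theta(0)}-V_m(\theta-\theta(0))\big\|_{C^k(\bar\Omega)}=o(1).$$

*Proof.* Let $Y=H^{k+d}(\Omega)$, which embeds in $C^k(\bar\Omega)$. View $T_m=\partial_\theta u_{\theta(0)}$ as an operator into $Y$, and let $\iota:\mathcal H\to Y$ be the inclusion.

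Apart from the deterministic contribution of $b^1$, the operator $T_mT_m^*$ is an average of i.i.d. finite-rank operators with square-integrable Hilbert–Schmidt norm. Its mean is $\iota\iota^*$, so $\|T_mT_m^*-\iota\iota^*\|=o(1)$.

Take polar decompositions $T_m=(T_mT_m^*)^{1/2}O_m$ and $\iota=(\iota\iota^*)^{1/2}O$, and set $V_m=O^*O_m$. Then $\iota V_m=(\iota\iota^*)^{1/2}O_m$, and
$$\|T_m-\iota V_m\|\le\|(T_mT_m^*)^{1/2}-(\iota\iota^*)^{1/2}\|\le\|T_mT_m^*-\iota\iota^*\|^{1/2}=o(1).$$
By (5), the Taylor remainder of $u_\theta$ is $O(\rho^2m^{-2/5})$ in $C^k$. ∎

Finally, we use a sampling inequality, as in the error analysis of [10]. Let $\varsigma>d/2+1$ and let $h$ be small. If $\phi\in H^\varsigma(\Omega)$ vanishes at the interior points, then $\|\phi\|_{L^2}\le Ch^\varsigma\|\phi\|_{H^\varsigma}$ by [17]. We interpolate between $L^2$ and $H^\varsigma$, and for general $\phi$ we first subtract a smooth interpolant of its values. This gives
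$$\|\phi\|_{H^j}\le Ch^{\varsigma-j}\|\phi\|_{H^\varsigma}+C_X\max_i|\phi(x_i)|,\qquad0\le j\le\varsigma. \tag{14}$$

## E Proof of Theorem 4.2

*Proof.* We work on the event (13), intersected with the event from the proof of Theorem 3.1 for $\delta/3$. The loss tends to zero by part (i) of that theorem.

By (13) and Sobolev embedding, the entries of $r(0)$ and the $z_i(0)$ are bounded by $C$. Since $C_X\mu_m\to0$, for large $m$ we have $|z_i(t)|\le C$, and every entry of $r(t)$ is bounded by $Ce^{-t}$. By the pointwise form of Lemma B.1, every entry of $\xi(-r(t),0)$ is bounded by $Ce^{-t}$, and its $z$-entries vanish.

We now realize this vector by a function. At each collocation point $x$, linear independence of the operators provides a polynomial $\pi_x$ of degree at most $k$ whose data at the origin are the prescribed entries. Its coefficients can be bounded by $Ce^{-t}$. At interior points we have $\pi_x(0)=0$. In case (S) this holds because $u$ is a component of $\Psi u$. In case (NS) it holds for the velocity, and the constant term of the pressure can be removed.

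Let $\vartheta$ be a smooth cutoff that equals one near the origin and is supported in the open ball of radius $c_0/2$. Define
$$\phi_t=\sum_x\pi_x(\cdot-x)\,\vartheta\big((\cdot-x)/h\big).$$
The supports are disjoint, so $\zeta[\phi_t]=\xi(-r(t),0)$.

Derivatives of order $j$ are $O(e^{-t}h^{1-j})$ for an interior term and $O(e^{-t}h^{-j})$ for a boundary term. Separation of the points gives $N_r\le Ch^{-d}$ and $N_b\le Ch^{1-d}$. Thus, for each integer $0\le j\le\lceil s\rceil$,
$$\|\phi_t\|_{H^j(\mathbb R^d)}^2\le Ce^{-2t}h^{d-2j}(h^2N_r+N_b)\le Ce^{-2t}h^{1-2j}.$$
By interpolation, the same bound holds for $j=s$. Now (6) and (12) give
$$|\partial_t\theta|\le4\sqrt2\,\|\phi_t\|_{\mathcal H}\le Ce^{-t}h^{1/2-s}.$$

Consequently, $w_t=V_m(\theta(t)-\theta(0))$ satisfies $\|w_t\|_{H^s}\le Ch^{1/2-s}$. In case (NS) we now keep only the velocity components. By Lemma D.1 and Theorem 3.1(ii), $\max_i|w_t(x_i)|=o(1)$. Applying (14) with $\varsigma=s$ and $j=0$ yields
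$$\|u_{\theta(t)}-u_{\theta(0)}\|_{L^2}\le\|w_t\|_{L^2}+o(1)\le Ch^{1/2}+o(1).$$
For large $m$, the last term is at most $h^{1/2}$ with probability at least $1-\delta/3$. ∎

## F Proof of Theorem 4.3

Here $d=1$, so $\mathcal H=H^p(0,1)$. Put $Z^j=H^{j-2}(0,1)\times\mathbb R^2$ and
$$\mathcal F(u)=\big(-\nu u''+uu'-f,\ u(0)-g_0,\ u(1)-g_1\big).$$

**Lemma F.1.** *Let $2\le j\le p$ be an integer.*

*(a) A subset of $H^j$ is bounded if and only if its image under $\mathcal F$ is bounded in $Z^j$.*

*(b) For $u\in H^j$, the derivative $\mathcal F'(u):H^j\to Z^j$ is invertible, and the norm of its inverse is bounded in terms of $\|u\|_{H^{j-1}}$.*

*(c) The map $\mathcal F:H^j\to Z^j$ is bijective.*

*Proof.* (a) Bounded sets have bounded images because $H^l(0,1)$ is an algebra for $l\ge1$. Conversely, let $-\nu u''+uu'=\varphi$. Then $\nu u'-u^2/2+\int_0^x\varphi$ is constant. If $|u|$ attains its maximum at an interior point $x_0$, then
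$$\nu u'(x)=\tfrac12\big(u(x)^2-u(x_0)^2\big)-\int_{x_0}^x\varphi\le\|\varphi\|_{L^1}.$$
Integrating from each endpoint gives
$$\|u\|_\infty\le\max(|u(0)|,|u(1)|)+\|\varphi\|_{L^1}/\nu .$$
This bound is trivial if the maximum is attained at an endpoint. At some point $|u'|\le2\|u\|_\infty$, which bounds the constant above and hence $\|u'\|_\infty$. Higher norms follow inductively from $\nu u''=(u^2/2)'-\varphi$.

(b) The linearized equation $-\nu w''+(uw)'=\varphi$ is equivalent to $\nu w'=uw-\int_0^x\varphi+c$ for a constant $c$. With $I(x)=\exp(\nu^{-1}\int_0^xu)$, its solution is
$$w(x)=I(x)\Big[w(0)+\frac1\nu\int_0^xI(y)^{-1}\Big(c-\int_0^y\varphi\Big)dy\Big].$$
Since $\int_0^1I^{-1}>0$, the value $w(1)$ determines $c$ uniquely. This bounds $|c|$ and $\|w\|_{H^1}$ by the data, with a constant depending on $\|u\|_\infty$. Higher norms follow inductively from the first-order equation.

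(c) Since $\mathcal F$ is quadratic,
$$\mathcal F(u)-\mathcal F(\tilde u)=\mathcal F'\Big(\frac{u+\tilde u}2\Big)(u-\tilde u). \tag{15}$$
Together with (b), this gives injectivity. The image is open by the inverse function theorem. It is closed because, by (a), (b) and (15), the preimage of a Cauchy sequence is Cauchy. Hence the image is $Z^j$. ∎

*Proof of Theorem 4.3.* Existence and uniqueness of $u_*$ follow from (c). Write $u_0=u_{\theta(0)}$ and assume (13). Using Lemma F.1, choose constants in the following order, all independent of the points:

- $B_1$ bounds $\|\mathcal F(u_0)\|_{Z^p}$.
- $B_2$ bounds $\|u\|_{H^{p-1}}$ whenever $\|\mathcal F(u)\|_{Z^{p-1}}\le B_1+1$.
- $B_3$ bounds $\|\mathcal F'(u)^{-1}\mathcal F(u_0)\|_{\mathcal H}$ whenever $u\in H^p$ and $\|u\|_{H^{p-1}}\le B_2$.

Set $\rho=2B_3+2$, assume (5) on $B_\rho$, and consider the flow while it remains in this ball.

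*The residual.* The matrix $\Lambda$ contains an identity block, so $K\succeq\kappa\Lambda\Lambda^T\succeq\kappa I$. For $\alpha=0$ we have $v=-J^T(K+\lambda I)^{-1}r$. Therefore
$$|v|\le|J^\dagger r|,\qquad|Jv+r|=\lambda|(K+\lambda I)^{-1}r|\le\mu|r|^2/\kappa .$$
For large $m$, integration as in (11) shows that $r$ does not vanish and
$$|e^tr(t)-r(0)|\le C_X\mu. \tag{16}$$

*The residual between the points.* Let $\bar u_t=u_0+V_m(\theta(t)-\theta(0))$. Then $\|\bar u_t\|_{H^p}\le B_0+C\rho$, so $\mathcal F(\bar u_t)-e^{-t}\mathcal F(u_0)$ is bounded by $C$ in $Z^p$. By Lemma D.1 and (16), its boundary components and its values at the interior points are $o(1)$. Inequality (14) with $\varsigma=p-2$ gives
$$\|\mathcal F(\bar u_t)-e^{-t}\mathcal F(u_0)\|_{Z^j}\le Ch^{p-j}+o(1),\qquad2\le j\le p-1. \tag{17}$$
For $j=p-1$, small $h_0$ and large $m$, the right side is at most one. Hence $\|\bar u_t\|_{H^{p-1}}\le B_2$.

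*The length of the path.* The function $w=\mathcal F'(\bar u_t)^{-1}\mathcal F(u_0)$ satisfies $\|w\|_{\mathcal H}\le B_3$. Evaluating its equation at the collocation points and using Lemma D.1 gives $\Lambda\zeta[w]=r(0)+o(1)$. Thus $J\,J_\Phi^\dagger\zeta[w]=r(0)+o(1)$. The minimum-norm property of $J^\dagger$, the bound $\|J^\dagger\|\le\kappa^{-1/2}$, (12) and (16) yield
$$|v|\le e^{-t}\big(|J_\Phi^\dagger\zeta[w]|+o(1)\big)\le e^{-t}\big(\sqrt2B_3+o(1)\big).$$
For large $m$, the path has length less than $\rho-1$. By continuation, the flow stays in $B_\rho$, exists for all time and converges.

*The error.* Letting $t\to\infty$ in (17) with $j=2$ gives $\|\mathcal F(\bar u_\infty)\|_{Z^2}\le Ch^{p-2}+o(1)$. By (15) with $\tilde u=u_*$, Lemma F.1(b) and Lemma D.1,
$$\|u_{\theta(\infty)}-u_*\|_{H^2}\le Ch^{p-2}+o(1).$$
For large $m$, with probability at least $1-\delta/3$, (5) holds and all the $o(1)$ terms are as small as required, the last one being at most $h^{p-2}$. Together with (13), this proves the theorem. ∎
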